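# Competing Sink Tokens: How Many Attention Sinks Does a Dormant Head Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Some language models have a single attention sink, the first token, while others also use a delimiter. The active-dormant theory of Guo et al. (2024) explains why an idle head builds a sink, but it allows only one candidate token. We ask how many sinks survive when several candidates compete.

We study gradient flow on the logits and value states of all candidates in a reparameterized head. From every initialization, the excess loss is asymptotic to $k/(4t)$, where $k$ is the number of sinks, and the sinks receive equal shares of the loss-weighted attention. From almost every initialization, the loss-weighted effective number of sinks per query is less than three, and this bound is sharp. A delimiter can join the first token as a sink when the contexts preceding it carry less than $1/28$ of the loss weight, and cannot when they carry more. For a sequence of candidates under the causal mask, we bound the number of stable sinks by a logarithm with sharp base $7+4\sqrt3$. Finally, on long Bigram-Backcopy sequences with drained values, training from zero logits always produces a second sink.

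## 1 Introduction

An attention head is *dormant* on an input when the model predicts the next token correctly without it. Guo et al. (2024) showed that such a head moves its attention to the beginning-of-sequence token $\langle s\rangle$ and shrinks the value state of that token. They analyzed this *mutual reinforcement mechanism* on the Bigram-Backcopy (BB) task. Their paper also records two observations that lie outside that analysis.

- **The number of sinks varies.** On prose, Llama 3.1 has one sink token, while Llama 2 and OLMo have two (their Appendix G.1).
- **The first token has rivals.** In the BB task, trigger tokens sometimes attract the attention of dormant queries (their Appendix C.2). Their theoretical model gives these tokens zero value states, but it freezes their logits.

One sink is enough to switch a head off. Since reinforcement favors the leader, one might expect it to eliminate all the others. We let the candidates compete and ask: *how many sinks does training leave, and how do they divide the attention?* Our contributions are as follows.

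1. In Section 2.2, we prove that joint training of logits and value states converges, after rescaling, from every initialization. The leading constant of the loss counts the sinks and depends on nothing else.
2. In Section 2.3, we identify the limits that occur. Several sinks can coexist, but a query effectively uses fewer than three.
3. In Section 3.1, we treat candidates that appear one after another. We find the exact threshold for a second sink and the sharp growth rate of the largest possible number of sinks.
4. In Section 3.2, we return to the BB task with drained values and sequence length $T$. The token $\langle s\rangle$ needs a head start of $\log T+O(1)$ in its logit to remain the only sink.

### 1.1 Related work

Attention sinks were identified by Xiao et al. (2023). Sinks at later positions were documented by Sun et al. (2024), Yu et al. (2024) and Wong et al. (2025). Zhang et al. (2025) remark that multiple sinks seem unnecessary from the active-dormant viewpoint. Our results show that dormancy can produce them even when they are unnecessary. Ran-Milo (2026) proves that certain tasks force a sink, and Súkeník et al. (2026) compare the costs of sink and diagonal patterns. These two results concern what a model can represent.

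The closest dynamical results are Theorem 2 of Guo et al. (2024) and the polarization theorem of Varre et al. (2026). The former treats one candidate and fixed token counts, and follows the logits and the value state one at a time. The latter trains logits and values together, with all keys available to the query, and obtains a one-hot limit under the logistic loss. In our setting the available keys depend on the context, and the limit need not be one-hot. To our knowledge, no earlier result determines how many sinks can coexist.

Competition within randomly presented subsets also appears in the reinforced urns of van der Hofstad et al. (2016), who study the supports of stable equilibria. Our problem is similar in spirit, though the dynamics differ. We use the convergence method of Łojasiewicz (see Absil et al., 2005) and the saddle-avoidance argument of Lee et al. (2019). The monotone quantity in Lemma A.1 is a relative of the balancing laws of Du et al. (2018).

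### 1.2 Preliminaries and notations

The vocabulary has size $V$. Adding a constant to all output logits changes nothing, so we project value states onto $\mathcal H=\mathbf 1^\perp\subset\mathbb R^V$. For a probability vector $p$ with positive entries, define
$$\varphi_p(z)=\mathrm{KL}\big(p\,\|\,\mathrm{SoftMax}(\log p+z)\big)=\log\sum_v p_ve^{z_v}-p\cdot z .$$
On $\mathcal H$ this function is analytic and coercive, has a positive definite Hessian, and has its minimum $0$ at $z=0$. We write $\|z\|_G^2=z^\top Gz$. The relation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means that both $f\lesssim g$ and $g\lesssim f$ hold.

## 2 Competing Sinks in a Dormant Head

### 2.1 A reparameterized head with several candidates

We keep three simplifications of Guo et al. (2024). The MLP supplies the correct log-probabilities, the loss at active positions is omitted, and ordinary tokens have logit zero and fixed value states. We add $m$ *candidate* tokens. Candidate $j$ has a trainable logit $\alpha_j\in\mathbb R$, shared by all dormant queries, and a trainable value state $\beta_j\in\mathcal H$.

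The data consist of finitely many dormant contexts $c$ with weights $\rho_c>0$. Context $c$ has a next-token distribution $p_c$ with positive entries. It contains $M_c$ ordinary tokens, whose value states sum to $s_c\in\mathcal H$, and $N_{cj}$ copies of candidate $j$. The count vector $N_c=(N_{cj})_j$ is nonzero. The attention on candidate $j$ and the output of the head are
$$a_{cj}=\frac{N_{cj}e^{\alpha_j}}{Z_c},\qquad z_c=\sum_j a_{cj}\beta_j+\frac{s_c}{Z_c},\qquad\text{where } Z_c=M_c+\sum_jN_{cj}e^{\alpha_j}.\tag{1}$$
With $\varphi_c=\varphi_{p_c}$ and $G_c=\nabla^2\varphi_c(0)$, the excess cross-entropy loss is
$$L(\alpha,\beta)=\sum_c\rho_c\,\varphi_c(z_c).\tag{2}$$
We study the gradient flow of $L$ over $(\alpha,\beta)$. Theorems 1–3 also hold for *frozen values*, meaning that $\beta\equiv0$ and only $\alpha$ is trained. In that case the variable $b$ below is set to zero.

**Assumption A.**

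1. *(Prefixes.)* Every candidate occurs in some context. If $N_{cj}>0$, there is a context $c'$ with $e_j\le N_{c'}\le N_c$ such that $N_{c'}-e_j$ is zero or is the count vector of a context.
2. *(Fluctuation.)* For every $c$ there is a context $c'$ with $N_{c'}=N_c$ and $s_{c'}\ne s_c$.

The first condition reflects causal training: the data contain prefixes ending before and after an occurrence of $j$. The second says that the candidates alone do not determine the rest of the context.

### 2.2 The loss counts the sinks

Let $S$ be a set of candidates that meets every context. For $y\in\mathbb R^S$ and $b\in\mathcal H^m$, define
$$F_S(y,b)=\sum_c\ell_c+\frac12\sum_{j\in S}y_j,\qquad \ell_c=\frac{\rho_c\big\|\sum_jN_{cj}b_j+s_c\big\|_{G_c}^2}{2U_c^2},\qquad U_c=\sum_{j\in S}N_{cj}e^{y_j}.\tag{3}$$
A *profile* is a triple $(S,y^*,b^*)$ such that $(y^*,b^*)$ is a critical point of $F_S$. It determines a distribution $\nu_c\propto\ell_c$ on contexts. It also determines attention weights $a^*_{cj}=N_{cj}e^{y_j^*}/U_c$ for $j\in S$, and we put $a^*_{cj}=0$ for $j\notin S$.

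**Theorem 1.** *Let Assumption A hold. For every initialization there is a profile $(S,y^*,b^*)$, with $k=|S|$, such that the following hold as $t\to\infty$.*

*(a) (Sinks and non-sinks.) For $j\in S$,*
$$\alpha_j(t)=\tfrac12\log t+y_j^*+o(1),\qquad \sqrt t\,\beta_j(t)\to e^{-y_j^*}b_j^*.$$
*For $j\notin S$, the logit $\alpha_j(t)$ has a finite limit and $\beta_j(t)\to e^{-\alpha_j(\infty)}b_j^*$.*

*(b) (Counting law.) $t\,L(t)\to k/4$.*

*(c) (Equal shares.) We have $a_{cj}(t)\to a^*_{cj}$ and $\rho_c\varphi_c(z_c)/L\to\nu_c$. Moreover,*
$$\mathbb E_{c\sim\nu}\,a^*_{cj}=1/k\quad\text{for every } j\in S.$$

The proof is in Appendix A.1. We call the members of $S$ the *sinks*. Two remarks are in order.

First, every sink has a drained value state, while a losing candidate keeps a nonzero value unless $b_j^*=0$. The vector $b^*$ is a weighted least-squares cancellation of the ordinary values. This agrees with the opposition between sink values and other values measured by Cunningham and Muca Cirone (2026).

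Second, token frequencies, value scales and sequence lengths affect the constant in (b) only through $k$. A head with two sinks eventually has twice the excess loss of a head with one.

### 2.3 A query uses fewer than three sinks

Call a profile *stable* if $\nabla^2F_S(y^*,b^*)\succeq0$, and *strictly stable* if this Hessian is positive definite. Define the *co-attention matrix* and the *effective number of sinks* by
$$K=k\,\mathbb E_\nu\big[a^*_{ci}a^*_{cj}\big]_{i,j\in S},\qquad k_{\rm eff}=\Big(\mathbb E_\nu\sum_j(a^*_{cj})^2\Big)^{-1}.$$
If every query divides its attention evenly among $r$ sinks, then $k_{\rm eff}=r$.

**Theorem 2.** *Let Assumption A hold.*

*(a) (Selection.) For Lebesgue-almost every initialization, the limiting profile is stable. Every strictly stable profile is the limit for a nonempty open set of initializations.*

*(b) (Fewer than three.) In a stable profile, $K$ is doubly stochastic and $K\succeq\frac13I$. Consequently,*
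$$k_{\rm eff}\le\frac{3k}{k+2}<3.$$

*(c) (Sharpness.) For every $k$, there are models with strictly stable $k$-sink profiles whose $k_{\rm eff}$ is arbitrarily close to $3k/(k+2)$.*

The proof is in Appendix A.2. The total number of sinks can be large, but they must specialize to different contexts.

If a candidate $j$ occurs once in every context, then $F_{\{j\}}=e^{-2y}Q(b)+y/2$ for a positive, strictly convex quadratic $Q$. This function has a nondegenerate minimum. Thus the one-sink solution always attracts an open set, and every solution with more sinks is asymptotically slower.

## 3 Competing Sinks under the Causal Mask

### 3.1 Candidates that occur once

Suppose that the candidates appear in order and once each, such as $\langle s\rangle$, the first delimiter, the second delimiter, and so on. The count vectors are then $e_1+\dots+e_n$ for $n=1,\dots,m$. Let $\mathcal C_n$ be the set of contexts that contain exactly $n$ candidates. Define its *loss weight*, and the total relative weight, by
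$$\omega_n=\min_{B\in\mathcal H}\ \frac12\sum_{c\in\mathcal C_n}\rho_c\|B+s_c\|_{G_c}^2>0,\qquad \Lambda=\frac1{\omega_1}\sum_{n=1}^m\omega_n .$$
For frozen values, take $B=0$ in place of the minimum.

**Theorem 3.** *Consider this nested model under Assumption A.*

*(a) (Threshold for a second sink.) Let $m=2$. If $\Lambda<28$, then $S=\{1\}$ from every initialization. If $\Lambda>28$, then $S=\{1\}$ and $S=\{1,2\}$ each occur on a nonempty open set. In the stable two-sink profile, queries that see both candidates give the first one attention $\theta$, where $\theta$ is the root in $(0,\frac13)$ of*
$$\theta^2(1-2\theta)=\omega_1/\omega_2.$$

*(b) (Logarithmically many sinks.) In every stable profile, each query gives more than $3/5$ of its attention to the last sink it sees, and*
$$k\le2+\frac{\log\Lambda}{\log(7+4\sqrt3)}.$$

*(c) (Sharpness.) Fix $C\ge1$ and $\gamma\ge0$. Suppose that $\omega_n\le C\omega_1n^\gamma$ and $\sum_{i\le n}\omega_i\ge\omega_1n^{\gamma+1}/C$ for all $n\le m$. As $m\to\infty$, there are strictly stable profiles with*
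$$k\ge(1-o(1))\frac{\log\Lambda}{\log(7+4\sqrt3)}.$$

The proof is in Appendix B.1.

**An example.** Let the ordinary tokens have i.i.d. mean-zero values, and let all query positions have the same weight and target. A query that sees $n$ ordinary tokens then has loss weight proportional to $n$. If a single delimiter follows $n_0$ of the $T$ ordinary tokens, the threshold in (a) is $T(T+1)=28\,n_0(n_0+1)$. The delimiter can therefore be a sink only if it lies in roughly the first fifth of the sequence. With $m$ equally spaced candidates, the largest number of sinks reached from a set of positive measure is $(2+o(1))\log m/\log(7+4\sqrt3)$.

### 3.2 Trigger tokens in the Bigram-Backcopy task

In the BB task, a non-trigger token $v$ is followed by a draw from $p_v$. A trigger $j\in\mathcal T$ is followed by a copy of the token before it. We assume that there are at least two non-triggers and that every $p_v$ has positive entries. The first token after $\langle s\rangle$ is a random non-trigger, with full support. Non-trigger $v$ has value state $\xi_ve_v$ with $\xi_v>0$.

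The contexts are the prefixes of length $n\le T$ that end in a non-trigger, each weighted by its probability divided by $T$. The candidates are $\langle s\rangle$, indexed by $0$, and the triggers.

Assumption A holds. For its first part, use the prefix of length one and the prefixes on either side of a trigger. For its second part, replace all non-triggers in a context by one fixed non-trigger, and then by another.

We now freeze the candidates' values at zero. Relative to the setting of Theorem 2(a) of Guo et al. (2024), the essential change is that the trigger logits are trained.

**Theorem 4.** *There are constants $c_0,C_0>0$, independent of $T$, such that the following holds for $T\ge1/c_0$. Suppose that $\max_{j\in\mathcal T}\alpha_j(0)\ge0$, and put $\Delta=\alpha_0(0)-\max_{j\in\mathcal T}\alpha_j(0)$. Then $\langle s\rangle$ is a sink, and:*

*(a) If $\Delta>\log T$, it is the only sink.*

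*(b) If $\Delta\le\log(c_0T)$, some trigger is also a sink.*

*(c) If $\Delta\le0$, the expected attention on $\langle s\rangle$ from a dormant query at position $n$ is at most $C_0/n$, at all training times.*

The proof is in Appendix B.2. Parts (b) and (c) include the initialization $\alpha(0)=0$. The causal mask guarantees that the first token is a sink, but a repeated token with a drained value takes most of the attention at late positions.

## 4 Conclusions

We determined how sinks coexist in a reparameterized dormant head. Their number is the leading constant of the loss, they share the loss-weighted attention equally, and stability limits how many of them one query can use. Dormancy alone can thus yield either one sink or two on the same data, depending on the initialization.

These results concern gradient flow with fixed ordinary tokens, and we have run no experiments. Theorem 4 also requires frozen values. In the transformers that Guo et al. trained with Adam, $\langle s\rangle$ is the dominant sink. In view of Theorem 4(c), explaining this needs something absent from the model of Section 3.2, such as the optimizer or the order in which values drain. It remains open which of our constants survive in full transformers.

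## Appendix A: Proofs of Theorems 1 and 2

We write the proofs for joint training. For frozen values, set $\beta=b=0$ and delete the equations for these variables. Implicit constants may depend on the model and the initialization. Put
$$w_j=e^{\alpha_j},\qquad b_j=w_j\beta_j,\qquad q_j=\alpha_j-\tfrac12\|\beta_j\|^2,$$
$$W_c=\sum_jN_{cj}w_j,\qquad B_c=\sum_jN_{cj}b_j,\qquad g_c=\nabla\varphi_c(z_c).$$
Thus $z_c=(B_c+s_c)/Z_c$. The flow exists for all time, since the integral of its squared speed is at most $L(0)$.

### A.1 Proof of Theorem 1

We begin with estimates that hold for every initialization. Let $\varepsilon=t^{-1/2}$.

**Lemma A.1.** *Each $q_j$ is nondecreasing. For $t\ge1$, and all $c$ and $j$,*
$$\|z_c\|\lesssim\varepsilon,\qquad W_c\gtrsim\varepsilon^{-1},\qquad a_{cj}\|\beta_j\|\lesssim\varepsilon,\qquad \max_ia_{ci}\gtrsim1.\tag{4}$$

*Proof.* By (1), $\partial z_c/\partial\beta_j=a_{cj}I$ and $\partial z_c/\partial\alpha_j=a_{cj}(\beta_j-z_c)$. Hence
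$$\dot\beta_j=-\sum_c\rho_ca_{cj}g_c,\qquad \dot q_j=\dot\alpha_j-\beta_j\cdot\dot\beta_j=\sum_c\rho_ca_{cj}\,g_c\cdot z_c.\tag{5}$$
Convexity gives $g_c\cdot z_c\ge\varphi_c(z_c)\ge0$, so $q_j$ is nondecreasing. It follows that $w_j\ge e^{q_j}\gtrsim1$, that $Z_c\asymp W_c$, and that $\max_ia_{ci}\gtrsim1$.

Since $L\le L(0)$, each $z_c$ is bounded. Therefore $\|z_c\|^2\asymp\varphi_c(z_c)\lesssim L$.

Take $c'$ as in Assumption A(2). It has the same $B_c$ and $W_c$ as $c$, and $s_{c'}\ne s_c$. Thus
$$\frac{1+\|B_c\|}{W_c}\lesssim\|z_c\|+\|z_{c'}\|\lesssim\sqrt L .$$
If $N_{cj}>0$, Assumption A(1) writes $b_j$ as $B_{c'}$ or as $B_{c'}-B_{c''}$, for contexts with $W_{c'},W_{c''}\le W_c$. So $\|b_j\|\lesssim W_c\sqrt L$, which gives $a_{cj}\|\beta_j\|\lesssim\sqrt L$.

It remains to prove $L\lesssim1/t$. Choose $c$ maximizing $\rho_c\varphi_c(z_c)$, and then $j$ maximizing $a_{cj}$. Then $a_{cj}\gtrsim1$, so $\|\beta_j\|\lesssim1$. By (5),
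$$L\lesssim\dot q_j\le(1+\|\beta_j\|^2)^{1/2}\|\nabla L\|\lesssim\|\nabla L\|.$$
Hence $-\dot L=\|\nabla L\|^2\gtrsim L^2$, and $L\lesssim1/t$. ∎

*Proof of Theorem 1.* Let primes denote derivatives with respect to $\tau=\log t$. Set $u_j=q_j'\ge0$. By (4) and (5),
$$u_j\lesssim\max_ca_{cj},\qquad u_j\|\beta_j\|\lesssim\varepsilon,\qquad \sum_ju_j=2tL+O(\varepsilon).\tag{6}$$
The last identity uses $\sum_ja_{cj}=1-O(\varepsilon)$ and $g_c\cdot z_c=2\varphi_c(z_c)+O(\varepsilon^3)$.

**Step 1. The candidates split into two groups.** We claim that $a_{cj}\lesssim\varepsilon e^{q_j}$. If $\|\beta_j\|\le1$, this follows from $w_j\lesssim e^{q_j}$ and $W_c\gtrsim\varepsilon^{-1}$. If $\|\beta_j\|>1$, then (4) gives $a_{cj}\lesssim\varepsilon\lesssim\varepsilon e^{q_j}$. Therefore
$$0\le-\frac{d}{dt}e^{-q_j}=\frac{e^{-q_j}u_j}{t}\lesssim t^{-3/2}.$$
Define $S=\{j:q_j\to\infty\}$. For $j\in S$, integration from $t$ to $\infty$ gives $e^{-q_j}\lesssim\varepsilon$. Hence $y_j:=q_j-\tau/2$ is bounded below. For $j\notin S$, the quantity $q_j$ converges and $u_j\lesssim\varepsilon$.

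**Step 2. A Lyapunov function.** Since $\alpha_j'=u_j+\beta_j\cdot\beta_j'$, we have
$$(\alpha_j')^2+\|\beta_j'\|^2\ge u_j^2+\tfrac12\|\beta_j'\|^2-2u_j^2\|\beta_j\|^2 .$$
Also $(tL)'=tL-\|\alpha'\|^2-\|\beta'\|^2$, and $y_j'=u_j-\frac12$. Using (6) and Step 1, we obtain
$$\Big(tL+\tfrac12\sum_{j\in S}y_j\Big)'\le\sum_{j\in S}\Big(u_j-u_j^2-\tfrac14\Big)-\tfrac12\|\beta'\|^2+O(\varepsilon)=-\|y'\|^2-\tfrac12\|\beta'\|^2+O(\varepsilon).$$
Since $\varepsilon'=-\varepsilon/2$, for a large constant $A$ the function $\Phi=tL+\frac12\sum_{j\in S}y_j+A\varepsilon$ satisfies
$$\Phi'\le-\tfrac12D^2,\qquad D^2:=\|y'\|^2+\|\beta'\|^2+\varepsilon.\tag{7}$$

**Step 3. The rescaled trajectory is bounded.** The function $\Phi$ is bounded above and each $y_j$ is bounded below. Hence $y$ is bounded.

Fix $c$, and let $j$ maximize $a_{cj}$. By (4), $\|\beta_j\|\lesssim\varepsilon$, so
$$\sqrt t\lesssim W_c\asymp w_j\asymp e^{q_j}\lesssim\sqrt t.$$
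Thus $W_c\asymp\sqrt t$. For large $t$ this $j$ belongs to $S$, so $S$ meets every context.

The third bound in (4) now shows that $b$ is bounded. For $j\in S$ we get $\|\beta_j\|\lesssim\varepsilon$ and $\varepsilon w_j=e^{y_j}+O(\varepsilon^2)$. For $j\notin S$, both $\beta_j$ and $w_j$ are bounded. Consequently
$$\varepsilon Z_c=U_c+O(\varepsilon),\qquad z_c=\varepsilon(B_c+s_c)/U_c+O(\varepsilon^2).$$
Substituting into (2) and (5), and evaluating $F_S$ at $(y,b)$, gives
$$\Phi=F_S+O(\varepsilon),\qquad y'=-\nabla_yF_S+O(\varepsilon),\qquad \beta_j'=-w_j\big(\nabla_{b_j}F_S+O(\varepsilon)\big).\tag{8}$$
Since $w_j\gtrsim1$, it follows that $\|\nabla F_S\|\lesssim D$.

**Step 4. Convergence.** The function $\Phi$ decreases strictly to a finite limit $\Phi_\infty$, and $F_S\to\Phi_\infty$.

The Łojasiewicz inequality states that an analytic function $F$ satisfies $|F-F(x_0)|^\vartheta\lesssim\|\nabla F\|$ near any point $x_0$, for some $\vartheta\in[\frac12,1)$. The pair $(y,b)$ stays in a compact set. Covering the level set $\{F_S=\Phi_\infty\}$ in that set by finitely many neighborhoods, we obtain one $\vartheta$ with $|F_S-\Phi_\infty|^\vartheta\lesssim D$ for all large $\tau$.

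Since $\varepsilon^\vartheta\le D$, we also have $(\Phi-\Phi_\infty)^\vartheta\lesssim D$. By (7),
$$-\big((\Phi-\Phi_\infty)^{1-\vartheta}\big)'\gtrsim D.$$
Thus $\int D\,d\tau<\infty$. In particular $\beta$ converges, and $y$ converges to some $y^*$.

Along a sequence of times, $D\to0$ and $b$ converges to some $b^*$. Then $(y^*,b^*)$ is a critical point with value $\Phi_\infty$. By Assumption A(1), the count vectors span $\mathbb R^m$, so $F_S(y^*,\cdot)$ is a strictly convex quadratic with minimizer $b^*$. Since $F_S(y^*,b(t))\to\Phi_\infty$, we conclude that $b(t)\to b^*$. Together with $\alpha_j=q_j+\frac12\|\beta_j\|^2$, this proves (a).

Finally, $t\rho_c\varphi_c(z_c)\to\ell_c$ and $a_{cj}\to a^*_{cj}$. The equation $\partial F_S/\partial y_j=0$ reads
$$\sum_c\ell_ca^*_{cj}=\tfrac14\qquad(j\in S).\tag{9}$$
Summing over $j$ gives $\sum_c\ell_c=k/4$. This proves (b) and (c). ∎

### A.2 Proof of Theorem 2

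We use two standard facts about an equilibrium $X^*$ of a vector field.

**Fact 1** (Shub, 1987, Theorem III.7). Suppose that the field is $C^2$ and its linearization has an eigenvalue with positive real part. Then the points whose forward orbits stay in a small neighborhood of $X^*$ lie in a $C^1$ submanifold of positive codimension.

**Fact 2** (Fenichel, 1979; Chow et al., 1991). Suppose that the field is smooth and every nonzero eigenvalue has negative real part. Near $X^*$ there is a locally invariant $C^2$ center manifold $\mathcal W$ that contains all nearby equilibria. There is also a $C^1$ submersion $\pi$ onto $\mathcal W$ that fixes $\mathcal W$ and commutes with the flow. While an orbit stays near $X^*$,
$$\|X(t)-\pi X(t)\|\le Ce^{-t/C}\|X(0)-\pi X(0)\|.$$

*Proof of (a).* **Step 1. Coordinates at infinite time.** Fix $S$ and write $F=F_S$. For $t_0>0$, now put $\varepsilon=(t+t_0)^{-1/2}$ and $y_j=q_j+\log\varepsilon$ for $j\in S$. We use the coordinates $X=(\varepsilon,y,q_{S^c},b)$.

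The map $\chi(\beta)=\beta e^{\|\beta\|^2/2}$ is a diffeomorphism of $\mathcal H$, and $\beta_j=\chi^{-1}(e^{-q_j}b_j)$. For $j\in S$,
$$\beta_j=\chi^{-1}(\varepsilon e^{-y_j}b_j),\qquad \varepsilon w_j=e^{y_j+\|\beta_j\|^2/2}.$$
Both expressions extend smoothly through $\varepsilon=0$. Use (5) and the identity
$$\dot b_j=w_j(I+\beta_j\beta_j^\top)\dot\beta_j+b_j\dot q_j.$$
The flow becomes the autonomous system
$$\begin{aligned}
\dot\varepsilon&=-\varepsilon^3/2, &\dot y&=\varepsilon^2\big(-\nabla_yF+O(\varepsilon)\big),\\
\dot q_j&=O(\varepsilon^3), &\dot b_j&=\varepsilon^2\big(-P_j\nabla_{b_j}F+O(\varepsilon)\big)&&(j\notin S),\\
&&\dot b_j&=-e^{2y_j}\nabla_{b_j}F+O(\varepsilon)&&(j\in S).
\end{aligned}$$
Here $P_j=w_j^2(I+\beta_j\beta_j^\top)\succ0$, and $O(\varepsilon^r)$ denotes $\varepsilon^r$ times a smooth function. By Theorem 1, a trajectory with sink set $S$ converges to a point $X^*=(0,y^*,q^*,b^*)$, for every choice of $t_0$.

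**Step 2. Elimination of the sink values.** At such a point $X^*$, only the $b_S$ rows of the linearization are nonzero. Their diagonal block is $-\mathrm{diag}(e^{2y_j^*})\nabla^2_{b_S}F$, whose eigenvalues are negative. Fact 2 gives a center manifold on which $b_S$ is a function of the other coordinates.

This manifold contains the equilibria $\{\varepsilon=0,\ \nabla_{b_S}F=0\}$. So at $\varepsilon=0$ that function is the minimizer of $F$ over $b_S$. Put $\bar F=\min_{b_S}F$ and $P=\mathrm{diag}(P_j)_{j\notin S}$.

On $\mathcal W$, divide the field by $\varepsilon^2$. For $\varepsilon\neq0$ this only changes time to $\log(t+t_0)$. The result is the $C^2$ system
$$\varepsilon'=-\varepsilon/2,\qquad (y,b_{S^c})'=-\mathrm{diag}(I,P)\nabla\bar F+R_1,\qquad q_{S^c}'=R_2,\tag{10}$$
where $R_1$ and $R_2$ vanish at $\varepsilon=0$.

The linearization of (10) is block triangular. Its eigenvalues are $-\frac12$, zeros for the $q$ coordinates, and the eigenvalues of $-\mathrm{diag}(I,P)\nabla^2\bar F$. The matrix $\nabla^2\bar F$ is the Schur complement of a positive definite block of $\nabla^2F$. So this last group contains a positive number if the profile is not stable, and it is entirely negative if the profile is strictly stable. For frozen values, (10) holds without any reduction.

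**Step 3. Profiles that are not stable.** Apply Fact 1 to (10), add the null set $\{\varepsilon=0\}$, and pull back by $\pi$. We obtain a neighborhood of $X^*$ such that the points whose forward orbits remain in it form a null set.

Countably many such neighborhoods cover all limit points $X^*$ whose profiles are not stable. An orbit converging to one of these points remains in one of the neighborhoods from some integer time on. Time maps of the flow are local diffeomorphisms, so the starting points of all these orbits form a null set.

Let $\mathcal B$ be the set of initializations with sink set $S$ whose limit is not stable. Since $t_0$ was arbitrary, we have shown that $\mathcal B\times(0,\infty)$ is null in $(\alpha,\beta,\varepsilon)$-space. Hence $\mathcal B$ is null. There are only finitely many sets $S$.

**Step 4. Strictly stable profiles.** Choose any $q^*$. For every $q$, the point $(0,y^*,q,b^*_{S^c})$ is an equilibrium of (10). Take a quadratic Lyapunov function for the linearization in $(\varepsilon,y,b_{S^c})$ at $q^*$. It remains a Lyapunov function for all nearby $q$.

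Thus, for orbits starting close to $X^*$, the vector $(\varepsilon,y-y^*,b_{S^c}-b^*_{S^c})$ decays exponentially. Since $q'=O(\varepsilon)$, the coordinate $q$ stays near $q^*$ and converges.

By Fact 2, the same limit is reached from every $X$ near $X^*$ for which both $X$ and $\pi X$ have $\varepsilon>0$. These points form a nonempty open set. A nonempty slice at fixed $\varepsilon$ is the required set of initializations. ∎

*Proof of (b).* With $a_{cj}=N_{cj}e^{y_j}/U_c$, we have
$$\frac{\partial\ell_c}{\partial y_i}=-2\ell_ca_{ci},\qquad \frac{\partial a_{cj}}{\partial y_i}=a_{cj}(\delta_{ij}-a_{ci}).$$
Using (9) and $\nu_c=4\ell_c/k$, we find that at a profile
$$\nabla_y^2F_S=6\sum_c\ell_c\,a_c^*a_c^{*\top}-2\,\mathrm{diag}\Big(\sum_c\ell_ca_c^*\Big)=\tfrac32K-\tfrac12I.\tag{11}$$
Stability therefore implies $K\succeq\frac13I$. The matrix $K$ is symmetric with nonnegative entries, and $K\mathbf 1=\mathbf 1$ by (9). Hence
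$$k/k_{\rm eff}=\operatorname{tr}K\ge1+(k-1)/3,$$
which is the stated bound. ∎

*Proof of (c).* The case $k=1$ is immediate, so let $m=k\ge2$. For each nonempty $I\subseteq\{1,\dots,k\}$, take two contexts with count vector $\mathbf 1_I$ and value sums $\pm s\ne0$. Give all contexts the same target, and let their weights depend only on $|I|$. Assumption A holds.

Let $S$ contain all candidates. Then $\nabla_bF_S(y,0)=0$ for every $y$. By symmetry, $b^*=0$ and a suitable constant vector $y^*$ form a profile. Its Hessian is block diagonal, with a positive definite $b$ block.

The matrix $K$ has eigenvalue $1$ on $\mathbf 1$ and a single eigenvalue $\kappa$ on $\mathbf 1^\perp$. This eigenvalue depends continuously on the weights. It tends to $1$ as they concentrate on singletons, and to $0$ as they concentrate on the full set. Choose $\kappa$ slightly above $\frac13$. The profile is strictly stable by (11), and $k_{\rm eff}=k/(1+(k-1)\kappa)$. ∎

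## Appendix B: Proofs of Theorems 3 and 4

### B.1 Proof of Theorem 3

**Step 1. Reduction to a chain.** The partial sums $b_1+\dots+b_n$ are linear coordinates for $b$, and $U_c$ is constant on each $\mathcal C_n$. So the minimizing $b$ does not depend on $y$. At that minimizer the Hessian of $F_S$ is block diagonal, with a positive definite $b$ block. It suffices to study $f=\min_bF_S$.

Write $S=\{1=i_1<\dots<i_k\}$ and $i_{k+1}=m+1$. Define
$$\Omega_r=\sum_{i_r\le n<i_{r+1}}\omega_n,\qquad \sigma_r=\log\big(e^{y_{i_1}}+\dots+e^{y_{i_r}}\big).$$
For $2\le r\le k$, put
$$d_r=\sigma_r-\sigma_{r-1},\qquad h_r=\frac1{e^{d_r}-1},\qquad x_r=h_r(1+h_r)=\frac1{2(\cosh d_r-1)}.$$
Set $h_r=x_r=0$ for $r=1$ and $r=k+1$. The map $y\mapsto\sigma$ is a diffeomorphism onto $\{\sigma_1<\dots<\sigma_k\}$. In these coordinates,
$$f=\sum_r\Omega_re^{-2\sigma_r}+\tfrac12\sum_r\sigma_r+\tfrac12\sum_{r\ge2}\log(1-e^{-d_r}).$$
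Differentiating gives
$$\partial_rf=-2\Omega_re^{-2\sigma_r}+\tfrac12(1+h_r-h_{r+1}),\tag{12}$$
$$\nabla^2f[\eta,\eta]=\sum_r4\Omega_re^{-2\sigma_r}\eta_r^2-\tfrac12\sum_{r\ge2}x_r(\eta_r-\eta_{r-1})^2.\tag{13}$$
At a critical point, $4\Omega_re^{-2\sigma_r}=1+h_r-h_{r+1}$.

**Step 2. Part (a).** The set $S=\{1\}$ always carries a strictly stable profile. For $S=\{1,2\}$, write $h=h_2$ and $\theta=e^{-d_2}=h/(1+h)$. By (12), critical points correspond to solutions $\theta\in(0,\frac12)$ of
$$\frac{\omega_1}{\omega_2}=\theta^2\,\frac{1-h}{1+h}=\theta^2(1-2\theta).$$
The right side has maximum $1/27$, attained at $\theta=\frac13$. If $\Lambda<28$, there is no solution, and Theorem 1 forces $S=\{1\}$.

If $\Lambda>28$, there is one solution on each side of $\frac13$. The Hessian (13) has a positive last diagonal entry and determinant $(1+h)(1-2h)$. It is positive definite for $\theta<\frac13$ and indefinite for $\theta>\frac13$. Theorem 2(a) completes the proof.

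**Step 3. Part (b).** We may assume $k\ge2$. Taking $\eta=e_r$ in (13), for $r<k$, gives
$$3h_{r+1}+h_{r+1}^2\le2+h_r-h_r^2\le\tfrac94.$$
Thus every $h_r$ is less than $\frac23$. A query whose last sink is $i_r$ gives it attention $1/(1+h_r)>\frac35$.

Next take $\eta_r=(-1)^r$. The coefficients $1+h_r-h_{r+1}$ sum to $k$, so stability gives
$$\sum_{r=2}^k\frac1{\cosh d_r-1}\le k.$$
The summand is convex and decreasing in $d_r$. By Jensen's inequality, the mean $\bar d$ of $d_2,\dots,d_k$ satisfies $\cosh\bar d\ge2-1/k$.

Let $d_*=\operatorname{arccosh}2=\log(2+\sqrt3)$. The derivative of $\operatorname{arccosh}$ is less than $1$ on $[\frac32,2]$, so $(k-1)\bar d\ge(k-1)d_*-1$. By (12),
$$\Lambda\ge\frac{\Omega_k}{\Omega_1}=e^{2(k-1)\bar d}\,\frac{1+h_k}{1-h_2}\ge e^{2(k-1)d_*-2}.$$
Since $2d_*=\log(7+4\sqrt3)>2$, the bound follows.

**Step 4. A family of stable chains.** Fix $d>d_*$. Consider $\bar\sigma_r=\bar\sigma_1+(r-1)d$, and let $\bar\Omega_r$ be the weights that make it critical in (12). The common values $h$ and $x$ of $h_r$ and $x_r$, for $2\le r\le k$, satisfy $h<x<\frac12$.

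In row $r$ of the Hessian, the diagonal entry exceeds the sum of the absolute off-diagonal entries by
$$4\Omega_re^{-2\sigma_r}-x_r-x_{r+1}.$$
At $(\bar\sigma,\bar\Omega)$ this margin is at least $\mu:=1-2x>0$ in every row.

Each row involves at most three neighboring coordinates. Hence there are $\zeta\in(0,d/2)$ and $\delta\in(0,\zeta\mu/2)$, depending only on $d$, such that the margin is at least $\mu/2$ whenever
$$\|\sigma-\bar\sigma\|_\infty\le\zeta,\qquad \max_r|\Omega_r/\bar\Omega_r-1|\le\delta.\tag{14}$$
For such weights $\Omega$, equation (12) gives $|\partial_rf(\bar\sigma)|\le\delta$. Integrating the Hessian from $\bar\sigma$ shows that
$$\pm\partial_rf\ge\zeta\mu/2-\delta>0\quad\text{on the face }\sigma_r=\bar\sigma_r\pm\zeta\text{ of the box in (14)}.$$
So the minimum of $f$ on this box is interior, and it is a strictly stable profile.

**Step 5. Part (c).** Normalize $\omega_1=1$. Constants in this step depend only on $d$, $C$ and $\gamma$. For a large fixed $R$, take
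$$k=\Big\lfloor\frac{\log(\Lambda/R)}{2d}\Big\rfloor,$$
and choose $\bar\sigma_1$ so that $\sum_r\bar\Omega_r=\Lambda$. The partial sums $A_r=\sum_{i\le r}\bar\Omega_i$ satisfy $A_r\asymp\bar\Omega_r\asymp\bar\Omega_1e^{2d(r-1)}$. In particular $\bar\Omega_1\gtrsim R$.

For $r<k$, let $n_r$ be the least $n$ with $\sum_{i\le n}\omega_i\ge A_r$. Put $n_0=0$ and $n_k=m$. The hypotheses give $(n_r-1)^{\gamma+1}\le CA_r$. So the sum up to $n_r$ exceeds $A_r$ by at most
$$\omega_{n_r}\lesssim A_r^{\gamma/(\gamma+1)}\lesssim R^{-1/(\gamma+1)}A_r.$$
For large $R$, the blocks $(n_{r-1},n_r]$ are therefore nonempty and their weights satisfy (14). Step 4 gives a strictly stable profile with sinks $i_r=n_{r-1}+1$. Letting $m\to\infty$ and then $d\downarrow d_*$ proves (c). ∎

### B.2 Proof of Theorem 4

In this proof, constants depend only on the BB transition probabilities and on $\xi$. Let $p_{\min}$ be the smallest transition probability. A prefix of length one contains no trigger, so $\langle s\rangle$ is a sink by Theorem 1.

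With $\beta=0$ we have $z_c=s_c/Z_c$ and $g_c\cdot z_c=\psi_c/Z_c^2$, where
$$\psi_c=\int_0^1s_c^\top\nabla^2\varphi_c(\lambda z_c)\,s_c\,d\lambda.$$
By (5), for every trigger $j$ and constant $\kappa$,
$$\frac d{dt}\big(e^{-\alpha_j}-\kappa e^{-\alpha_0}\big)=-\sum_c\rho_c\,\psi_c\,\frac{N_{cj}-\kappa}{Z_c^3}.\tag{15}$$

**Step 1. Part (a).** Take $\kappa=T$. The right side of (15) is nonnegative, and the differentiated quantity starts positive. So $e^{-\alpha_j}$ stays bounded away from zero, and $j$ is not a sink.

**Step 2. Estimates at position $n$.** Triggers are never adjacent, so $n/2\le M_c\le n$. Before projection, the coordinates of $s_c$ lie in $[0,\xi_{\max}M_c]$. They vanish at the triggers, and one of them is at least $\xi_{\min}M_c/V$.

The integrand defining $\psi_c$ is the variance of these coordinates under a distribution whose entries are at least $p_{\min}e^{-\xi_{\max}}$. Hence $\psi_c\asymp n^2$.

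At least $\lfloor n/2\rfloor$ bigram draws occur in positions $2,\dots,n$. Thus the count $N_j(n)$ of trigger $j$ stochastically dominates $\mathrm{Bin}(\lfloor n/2\rfloor,p_{\min})$. Given the past, the token $v_n$ is a non-trigger with probability at least $p_{\min}$. These facts and the Chernoff bound give, for $\kappa\ge1$,
$$\mathbb E\big[N_j(n)\mathbf 1\{v_n\notin\mathcal T\}\big]\gtrsim n\quad(n\ge3),\qquad \mathbb E\big(\kappa+N_j(n)\big)^{-3}\lesssim(\kappa+n)^{-3}.\tag{16}$$

**Step 3. An invariant region.** Let $1\le\kappa\le c_0T$, where $c_0\le\frac13$ will be chosen below. Put $w=\max_{j\in\mathcal T}w_j$. The logits are nondecreasing, so $w\ge1$.

Suppose that at some time $w_0=\kappa w$, and let $j$ be a trigger with $w_j=w$. For a context of length $n$,
$$w(\kappa+N_{cj})\le Z_c\le w(\kappa+n).$$
By Step 2,
$$\sum_c\frac{\rho_c\psi_cN_{cj}}{Z_c^3}\gtrsim\frac1{Tw^3}\sum_{n=3}^T\frac{n^3}{(\kappa+n)^3}\gtrsim\frac1{w^3},$$
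$$\kappa\sum_c\frac{\rho_c\psi_c}{Z_c^3}\lesssim\frac{\kappa}{Tw^3}\sum_{n=1}^T\frac1{\kappa+n}\le\frac{c_0\log(1+1/c_0)}{w^3}.$$
For small enough $c_0$, the derivative in (15) is therefore strictly negative. It follows that the inequality $w_0\le\kappa w$, once true, remains true.

**Step 4. Parts (b) and (c).** For (b), take $\kappa=c_0T$. Since $w_0\to\infty$, we get $w\to\infty$, so some trigger is a sink.

For (c), take $\kappa=1$. Then $w_0\le w$ at all times, and the attention on $\langle s\rangle$ is at most $\sum_{j\in\mathcal T}(1+N_j(n))^{-1}$. By (16) and Jensen's inequality, its expectation is $O(1/n)$. Conditioning on $v_n\notin\mathcal T$ costs a factor of at most $1/p_{\min}$. ∎
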